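# Back Propagation with a Hidden Layer Stays at Chance Level Where Perceptrons Succeed

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Brady, Raghavan and Slawny gave a linearly separable problem which a network with two hidden units fails to separate when started near a particular local minimum. We show that such failure can be nearly certain and nearly total, at any width. We construct one explicit sequence of linearly separable problems in the plane, with classes of equal size. Take a single hidden layer with any number of logistic or tanh units, and any distribution of initial weights which has a density. With probability tending to one along the sequence, back propagation misclassifies a fraction $1/2-o(1)$ of the patterns, at all times and for all output thresholds. For Gaussian initial weights, a number of patterns polynomial in the width suffices. The result holds for the squared error, and also for the thresholded squared error and the cross-entropy, which guarantee separation when there are no hidden units.**

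## I. Introduction

The perceptron learning procedure solves every linearly separable problem in finitely many steps [10]. Brady, Raghavan and Slawny [1] showed that *back propagation* (BP), that is, gradient descent on the squared error, does not. Without hidden units, they found problems whose only minimum is nonseparating. With a hidden layer their result is local. It concerns two hidden units and initial weights near one minimum, whose nondegeneracy is checked numerically.

This leaves two natural hopes. The first is that a randomly initialized hidden layer will usually avoid such traps. The second is that a better error function will remove them, as it does when there are no hidden units [12], [13], [14]. We show that both hopes fail in the worst case, whatever the width of the hidden layer.

In Section III we construct the problems and give explicit conditions on the initial weights under which BP never does appreciably better than guessing. In Section IV we show that random initial weights satisfy these conditions with probability tending to one. Section V extends the example to perturbed patterns, higher dimensions, and updating after each pattern. Earlier work is compared with ours in the last section.

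## II. Formulation of the Problem

The network has two inputs, $m\ge1$ hidden units and one output unit. For a pattern $p=(x_p,y_p)$ it computes

$$z_j(p)=u_jx_p+v_jy_p+b_j,\qquad F(p)=a_0+\sum_{j=1}^m a_j\,g(z_j(p)),\qquad o_p=f(F(p)), \tag{1}$$

where $f(s)=1/(1+e^{-s})$. We call the $u_j,v_j,b_j$ the *hidden weights* and $a=(a_0,\dots,a_m)$ the *output weights*. Together they form the vector $w$, and all of them are trained.

The hidden activation $g$ is twice continuously differentiable, and for some $\beta>0$ and $\Lambda\geq1$,

$$\Lambda^{-1}e^{-\beta|z|}\le g'(z)\le \Lambda e^{-\beta|z|}. \tag{2}$$

Logistic functions of any gain qualify, and so does tanh. By integration, $g$ has finite limits $g(\pm\infty)$, and for $\pm z>0$,

$$(\Lambda\beta)^{-1}e^{-\beta|z|}\le |g(z)-g(\pm\infty)|\le \Lambda\beta^{-1}e^{-\beta|z|}. \tag{3}$$

A problem is a set $I=I^+\cup I^-$ of $N$ patterns. The teacher $t_p$ equals $t^\pm$ on $I^\pm$, where $0\le t^-<t^+\le1$. The teachers need not be attainable. The error is $E=N^{-1}\sum_pE_p$, with any one of the following choices of $E_p$.

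- *Squared error:* $E_p=\frac12(o_p-t_p)^2$.
- *Thresholded squared error:* $E_p=\frac12\max(t^+-o_p,0)^2$ on $I^+$, and $E_p=\frac12\max(o_p-t^-,0)^2$ on $I^-$.
- *Cross-entropy:* $E_p=t_p\log\frac{t_p}{o_p}+(1-t_p)\log\frac{1-t_p}{1-o_p}$, with $0\log0=0$.

By BP we mean either the gradient flow $\dot w=-\nabla E(w)$ or the iteration

$$w(\tau+1)=w(\tau)-\lambda_\tau\nabla E(w(\tau)). \tag{4}$$

Let $\operatorname{err}(w)$ be the fraction of patterns misclassified by the rule "$p\in I^+$ if and only if $F(p)>\theta$", minimized over all thresholds $\theta$. Thus $w$ *separates* $I$ exactly when $\operatorname{err}(w)=0$. A constant answer shows that $\operatorname{err}(w)\le1/2$ for every $w$.

Throughout, $c$ and $C$ are positive constants which may change from line to line. They depend only on $g$, the teachers and the choice of error.

We write $\partial E_p/\partial F(p)=\delta^\pm(F(p))$ for $p\in I^\pm$. For $1/4\le q\le3/4$, put

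$$\delta_q=q\,\delta^++(1-q)\,\delta^-,\qquad s(q)=f^{-1}\big(qt^++(1-q)t^-\big). \tag{5}$$

Here $s(q)$ is the best constant value of $F$ on a group of patterns of which a fraction $q$ is positive. The facts we need about these functions are collected in Lemma 1, in Appendix I.

The construction follows this scheme. The patterns lie in widely spaced clusters along a horizontal line far from the origin. Each cluster has its positive patterns on the left and its negative patterns on the right. The proportion of positive patterns grows slowly from one cluster to the next.

Initially each hidden unit acts as a step function, with its step in a gap between two clusters. The output weights learn the slow trend, so that every step comes to point upward. Each step then has negative patterns just to its left and positive patterns just to its right. These patterns make the step sharper and push it back whenever it approaches them. As a result, no unit ever turns toward the horizontal line which separates the classes.

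## III. Nonseparating Trajectories

### 3.1. Example 1

Let $n$ be a large integer, $D=n^6$ and $H=n^7$. For each integer $i$ with $|i|\le n^2$, define two *blocks*

$$\begin{aligned}K_i^+&=\{(iD-n^3-r,\;H+1): r=1,\dots,n^3+i\},\\ K_i^-&=\{(iD+n^3+r,\;H-1): r=1,\dots,n^3-i\}.\end{aligned} \tag{6}$$

Their union is the $i$th *cluster*. The problem $I(n)$ has $I^\pm=\bigcup_iK_i^\pm$. It consists of $N=2n^3(2n^2+1)$ distinct integer points, half in each class.

Every pattern of cluster $i$ satisfies $|x_p-iD|\le3n^3$. Different blocks are at horizontal distance at least $2n^3$, and all coordinates are at most $2n^8$ in absolute value.

The vector $(0,1,-H)$ has scalar product $\pm1$ with $(x_p,y_p,1)$ for $p\in I^\pm$. So $I(n)$ is linearly separable. By the perceptron convergence theorem [10], the perceptron started from zero makes at most $(1+H^2)\max_p(|p|^2+1)=O(N^6)$ corrections.

Put $\mu_j=-v_j/u_j$. We call a weight vector *admissible* if the following hold for all $j$ and all $l\ne j$.

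- **(A1)** All hidden and output weights have absolute value at most $n$.
- **(A2)** $|u_j|\ge1/n$ and $\big||u_j|-|u_l|\big|\ge1/n$.
- **(A3)** $|\mu_j|\le n$, $\;|\mu_j-\mu_l|\ge1/n$, and $\operatorname{dist}(n\mu_j,\mathbb Z)\ge1/n$.

**Theorem 1:** *There are constants $n_0$ and $\lambda_0>0$, depending only on $g$, the teachers and the choice of error, with the following property. Let $n\ge n_0$ and $m\le\sqrt n$, and let $w(0)$ be admissible. Then on $I(n)$ the gradient flow, and the iteration (4) with any rates $0<\lambda_\tau\le\lambda_0/m$, satisfy*

$$\operatorname{err}(w(\tau))\ge\frac12-\frac2n\qquad\text{for all }\tau\ge0. \tag{7}$$

The proof occupies the rest of this section. All inequalities are asserted for $n\ge n_0$, with $n_0$ sufficiently large. We write

$$\omega=\exp(-\beta n^2/2),\qquad \gamma=\exp(-n^{7/4}).$$

Both $\omega$ and $\omega/\gamma$ tend to zero faster than any power of $1/n$.

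### 3.2. A Trap for Each Hidden Unit

From the initial weights define, once and for all, $i_j=\lfloor n\mu_j\rfloor$ and $\sigma_j=\operatorname{sign}u_j$. By (A3) we can number the units so that

$$-n^2\le i_1<\dots<i_m\le n^2-1 .$$

The space between clusters $i_j$ and $i_j+1$ is the $j$th *gap*. The blocks $K^-_{i_j}$ and $K^+_{i_j+1}$ which border it are its left and right *guards*.

Fix a unit $j$, and put

$$(U,V,B)=\sigma_j(u_j,v_j,b_j),\qquad \zeta(x,y)=Ux+Vy+B,$$

so that $\zeta=\sigma_jz_j$. Mark two points near the ends of the gap,

$$L=(x_L,H)=(i_jD+n^4,H),\qquad R=(x_R,H)=((i_j+1)D-n^4,H).$$

Finally, let

$$\kappa=\frac{(i_j+\frac12)D}{H},\qquad S=\frac{U-\kappa V}{1+\kappa^2}.$$

Note that $|\kappa|\le n$. We say that the unit is *trapped* if

$$\zeta(L)\le0\le\zeta(R),\qquad S\ge\frac1{2n},\qquad |B|\le n^3S. \tag{8}$$

**Lemma 2:** *(a) A trapped unit has $U\ge1/(3n)$, and there is $X\in[x_L,x_R]$ such that $\zeta(X,H)=0$ and*

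$$|\zeta(p)-U(x_p-X)|\le2nU\qquad\text{for all patterns }p. \tag{9}$$

*Moreover,*

$$\zeta(p)\ge n^2\ \text{ to the right of the gap},\qquad \zeta(p)\le-n^2\ \text{ to its left}, \tag{10}$$

$$\zeta(p')-\zeta(p)\ge n^2/3\quad\text{if the block of }p'\text{ is to the right of the block of }p. \tag{11}$$

*(b) A unit whose three weights are each within $n^{-10}$ of their initial values is trapped.*

*Proof:* (a) The first condition in (8) gives $U\ge0$ and a zero $X\in[x_L,x_R]$ of $\zeta(\cdot,H)$. Then $V=-(UX+B)/H$, so

$$S-U=\frac{\kappa}{1+\kappa^2}\Big(U\Big(\frac XH-\kappa\Big)+\frac BH\Big).$$

Since $|X/H-\kappa|\le1/(2n)$, we get

$$|S-U|\le\frac U{4n}+\frac{|B|}{2H}. \tag{12}$$

With $|B|\le n^3S$ this gives $U\ge2S/3\ge1/(3n)$. Since $|X|\le n^8$, it also gives $|V|\le nU+|B|/H\le2nU$.

Now $\zeta(p)=U(x_p-X)+V(y_p-H)$, which proves (9). Every pattern has $|x_p-X|\ge n^4-3n^3$, so (10) follows. The difference in (11) is at least $U(2n^3-4n)\ge n^2/3$.

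(b) Initially the zero of $\zeta(\cdot,H)$ is $X=Dn\mu_j-b_j/u_j$, and $|b_j/u_j|\le n^2$. By (A3), $X$ lies between $i_jD$ and $(i_j+1)D$, at distance at least $n^5-n^2$ from each. As $U\ge1/n$, we have $\zeta(R)\ge n^3$ and $\zeta(L)\le-n^3$. The derivation of (12) used only the first condition in (8), so (12) applies and gives $S\ge2/(3n)$.

Changing each weight by at most $n^{-10}$ changes $\zeta(L)$ and $\zeta(R)$ by less than $1$, and $S$ by at most $2n^{-10}$. It leaves $|B|\le n+1$. Hence (8) holds. ∎

The next lemma shows that the guards keep a unit trapped, however many steps are taken.

**Lemma 3:** *Let the weights $(U,V,B)$ of a trapped unit be changed by $\sum_p\varphi_p\,(x_p,y_p,1)$. Suppose that $\varphi_p>0$ on $I^+$, that $\varphi_p<0$ on $I^-$, and that for all patterns $p,p'$,*

$$|\varphi_{p'}|\le Ce^{-\beta(|\zeta(p')|-|\zeta(p)|)}|\varphi_p|,\qquad \sum_p|\varphi_p|\le\omega. \tag{13}$$

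*Then the unit remains trapped.*

*Proof:* Let $\Phi^-$, $\Phi^+$ and $\Psi$ be the sums of $|\varphi_p|$ over the left guard, the right guard and all other patterns. Put $\Phi=\Phi^-+\Phi^+$. Each of the other patterns lies in a block beyond one of the guards. So (10), (11) and (13) give

$$\Psi\le CNe^{-\beta n^2/3}\,\Phi\le n^{-20}\Phi .$$

The number $x_p-\kappa y_p$ is at least $D/3$ on the right guard and at most $-D/3$ on the left guard. Its absolute value never exceeds $4n^8$. Writing $\Delta$ for the change in a quantity, we obtain

$$(1+\kappa^2)\,\Delta S=\sum_p\varphi_p(x_p-\kappa y_p)\ge\frac D3\Phi-4n^8\Psi\ge\frac D4\Phi .$$

Therefore

$$\Delta S\ge n^4\Phi/8\ge\Phi+\Psi\ge|\Delta B|, \tag{14}$$

and the last two conditions in (8) are preserved.

Next, $\Delta\zeta(R)=\sum_p\varphi_p\,(p\cdot R+1)$, and $|p\cdot R+1|\le3n^{16}$. There are two cases.

If $x_R-X\ge D/4$, then $\zeta(R)=U(x_R-X)\ge1$, while $|\Delta\zeta(R)|\le3n^{16}\omega<1$.

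If $x_R-X<D/4$, take $p$ in the right guard and $p'$ in the left guard. By (9),

$$|\zeta(p')|-|\zeta(p)|\ge U\big(D/2-2n^4-3n^3-4n\big)\ge n^2 .$$

Hence $\Phi^-\le n^{-20}\Phi^+$ by (13), and so $\Phi^-+\Psi\le3n^{-20}\Phi^+$. On the right guard $|p-R|\le|R|$, which implies $p\cdot R\ge0$. It follows that

$$\Delta\zeta(R)\ge\Phi^+-9n^{-4}\Phi^+>0 .$$

In both cases $\zeta(R)$ remains nonnegative.

The argument at $L$ is the same with the guards exchanged. If $X-x_L\ge D/4$, then $\zeta(L)\le-1$ and $|\Delta\zeta(L)|<1$. Otherwise $\Delta\zeta(L)\le-\Phi^-+9n^{-4}\Phi^-<0$. ∎

### 3.3. The Output Weights

The $m$ gaps divide the clusters into nonempty *segments* $J_0,\dots,J_m$, from left to right. Let $\pi_k$ be the fraction of all patterns which lie in $J_k$, and let $q_k$ be the fraction of $J_k$ which is positive. The positive fraction of cluster $i$ is $\frac12+i/(2n^3)$. Hence

$$\pi_k\ge\frac1{3n^2},\qquad \frac14\le q_k\le\frac34,\qquad q_k-q_{k-1}\ge\frac1{2n^3}.$$

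Define $h_k=(1,h_{k1},\dots,h_{km})$, where $h_{kj}=g(\sigma_j\infty)$ for $j\le k$ and $h_{kj}=g(-\sigma_j\infty)$ for $j>k$. These are the saturated outputs of the hidden units on $J_k$. For every $a\in\mathbb R^{m+1}$,

$$a\cdot h_j-a\cdot h_{j-1}=\sigma_ja_j\,\big(g(\infty)-g(-\infty)\big),\qquad j=1,\dots,m. \tag{15}$$

Solving first for $a_1,\dots,a_m$ and then for $a_0$, we find

$$|a|\le Cm\max_k|a\cdot h_k|. \tag{16}$$

Thus there is a unique $a^*$ with $a^*\cdot h_k=s(q_k)$ for all $k$. By (15), (16) and Lemma 1(b),

$$|a^*|\le Cm,\qquad \sigma_ja_j^*\ge cn^{-3}\quad(j=1,\dots,m). \tag{17}$$

Write $r=|a-a^*|$. By (A1) and $m\le\sqrt n$, initially $r\le2n^{5/4}$.

For the rest of this subsection, assume that *all units are trapped and $r\le2n^{5/4}$*. For $p\in J_k$, both $g'(z_j(p))$ and $|g(z_j(p))-h_{kj}|$ are at most $Ce^{-\beta n^2}$, by (2), (3) and (10). The functions $\delta^\pm$ are bounded and Lipschitz, and $m$, $|a|$ and $|p|$ are bounded by powers of $n$. Consequently

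$$|F(p)-a\cdot h_k|\le\omega,\qquad |\nabla_{\rm hidden}E|\le\omega,\qquad |\nabla_aE-G|\le\omega, \tag{18}$$

where

$$G=\sum_k\pi_k\,\delta_{q_k}(a\cdot h_k)\,h_k .$$

Consider

$$Q=G\cdot(a-a^*)=\sum_k\pi_k\,\delta_{q_k}(a\cdot h_k)\,\big(a\cdot h_k-s(q_k)\big).$$

We have $|h_k|^2\le Cm$, and hence $|a\cdot h_k|\le Cn^{3/2}$. Lemma 1(c), followed by (16) applied to $a-a^*$, gives

$$Q\ge cn^{-2}e^{-Cn^{3/2}}\max_k|(a-a^*)\cdot h_k|^2\ge\gamma r^2 .$$

Lemma 1(a) and (c) also give $\delta_q(s)^2\le C\delta_q(s)(s-s(q))$. By convexity, then,

$$|G|^2\le\sum_k\pi_k\,\delta_{q_k}(a\cdot h_k)^2|h_k|^2\le C_1mQ$$

for a constant $C_1$. Set $\lambda_0=\min(1,1/C_1)$. For $\lambda\le\lambda_0/m$,

$$|a-\lambda G-a^*|^2\le r^2-\lambda Q\le(1-\lambda\gamma)r^2 .$$

By (18), one step of (4) with rate $\lambda$ therefore replaces $r$ by some $r'\le(1-\lambda\gamma/2)r+\lambda\omega$. Since $\omega\le\gamma n^{-4}/4$, we conclude that

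$$r'\le r-\tfrac14\lambda\gamma n^{-4}\quad\text{if }r>n^{-4},\qquad\qquad r'\le n^{-4}\quad\text{if }r\le n^{-4}. \tag{19}$$

### 3.4. Proof of Theorem 1

Define two closed sets of weights.

- $W_1$: every hidden weight is within $n^{-10}$ of its initial value.
- $W_2$: all units are trapped and $r\le n^{-4}$.

We show that the trajectory stays in $W_1\cup W_2$, and that the bound in (7) holds on this set.

*First stage.* Let $T\le\infty$ be the first step of (4) at which $r\le n^{-4}$. Let $\tau<T$, and suppose that $w(0),\dots,w(\tau)$ lie in $W_1$ and have $r\le2n^{5/4}$. By Lemma 2(b), the estimates (18) and (19) apply at each of these steps. So $r$ decreases at each of them, and since $r\ge0$,

$$\lambda_0'\!:=\sum_{\tau'\le\tau}\lambda_{\tau'}\le 8n^{21/4}/\gamma .$$

By (18), the hidden weights have moved a total distance of at most $\lambda_0'\omega\le n^{-10}$. Thus $w(\tau+1)$ also lies in $W_1$ and has $r\le2n^{5/4}$. By induction the trajectory stays in $W_1$ up to and including step $T$. If $T$ is finite, then $w(T)\in W_2$ by Lemma 2(b).

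*Second stage.* Let $w\in W_2$. By (17),

$$\sigma_ja_j\ge cn^{-3}>0\qquad(j=1,\dots,m). \tag{20}$$

For $p\in J_k$, (18) gives $|F(p)-s(q_k)|\le Cn^{1/4}n^{-4}+\omega$. So Lemma 1(a) and (d) give

$$-C\le\delta^+(F(p))\le-c,\qquad c\le\delta^-(F(p))\le C .$$

A step of (4) with rate $\lambda$ changes the weights $(U,V,B)$ of unit $j$ by $\sum_p\varphi_p(x_p,y_p,1)$, where

$$\varphi_p=-\frac\lambda N\,\sigma_ja_j\,\delta^\pm(F(p))\,g'(z_j(p)),\qquad p\in I^\pm. \tag{21}$$

These numbers have the signs required in Lemma 3, and (13) follows from (2) and (10). Every unit therefore remains trapped. By (19), $r$ remains at most $n^{-4}$. Hence the iteration never leaves $W_2$.

*The flow.* The gradient is locally Lipschitz, and $\int|\dot w|^2\le E(w(0))$, so the flow exists for all time. On bounded time intervals it is the limit of (4) with a constant rate tending to zero. It therefore stays in the closed set $W_1\cup W_2$.

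*Counting errors.* Fix $w\in W_1\cup W_2$ and a threshold $\theta$. Call a cluster *split* if it contains both a pattern with $F>\theta$ and a pattern with $F\le\theta$.

If $w\in W_2$, then by (20) each term $a_jg(z_j)$ is a strictly increasing function of $\sigma_jz_j$. By (11), $F(p')>F(p)$ whenever the block of $p'$ is to the right of that of $p$. So at most one cluster is split. If $w\in W_1$, at most $3m^2\le3n$ clusters are split, by Lemma 4 in Appendix II.

In a cluster which is not split, at least $n^3-n^2$ of the $2n^3$ patterns are misclassified. Thus

$$\operatorname{err}(w)\ge\Big(1-\frac{3n}{2n^2+1}\Big)\frac{n^3-n^2}{2n^3}\ge\frac12-\frac2n .$$

This proves Theorem 1. ∎

## IV. Random Initial Weights

The problems $I(n)$ do not depend on the network, the error function or the distribution of the initial weights. We now show that for large $n$ almost all initial weights are admissible. In this section BP means the flow, or (4) with rates as in Theorem 1.

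### 4.1. The Probability of Failure

**Theorem 2:** *(a) Fix any $m$, and any distribution of initial weights under which $(u_j,v_j)_{j\le m}$ has a density. Then the probability that BP on $I(n)$ satisfies (7) tends to one as $n\to\infty$.*

*(b) Let the $u_j$ and $v_j$ be independent centered Gaussians with standard deviation $\nu\in(0,1]$. Let every other initial weight have second moment at most one. Then for all $m$ and all $n\ge n_0$, (7) holds with probability at least*

$$1-\frac{7m^2}{\nu n}.$$

The biases and output weights may in particular be zero. In case (b), take $n=\max(n_0,\lceil7m^2/(\nu\epsilon)\rceil)$ with $0<\epsilon<1$. Then $O((m^2/\nu\epsilon)^5)$ patterns suffice to keep the error at or above $1/2-\epsilon$ forever, with probability at least $1-\epsilon$.

*Proof:* By Theorem 1 it is enough to estimate the probability of admissibility.

(a) Almost surely the $|u_j|$ are nonzero and distinct, and the $\mu_j$ are distinct. So almost surely every condition except the last one in (A3) holds for all large $n$.

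The set $A_n=\{\mu:\operatorname{dist}(n\mu,\mathbb Z)<1/n\}$ has Lebesgue measure $2/n$ in each unit interval. Each $\mu_j$ has a density, so $\Pr(\mu_j\in A_n,\ |\mu_j|\le M)\to0$ for every $M$. Hence $\Pr(\mu_j\in A_n)\to0$.

(b) We may assume $m\le\sqrt n$, since otherwise the bound is negative. By Chebyshev's inequality, (A1) fails with probability at most $(4m+1)/n^2\le m/n$. The density of $|u_j|$ is at most $1/\nu$, so (A2) fails with probability at most $m^2/(\nu n)$.

The $\mu_j$ are independent, with density $1/(\pi(1+\mu^2))$. Each of the events $|\mu_j|>n$ and $|\mu_j-\mu_l|<1/n$ has probability at most $1/n$, and

$$\Pr(\mu_j\in A_n)\le\frac2n\cdot\frac2\pi\sum_{k\ge0}\frac1{1+k^2}\le\frac3n .$$

So (A3) fails with probability at most $(4m+m^2/2)/n$. The three bounds add up to at most $7m^2/(\nu n)$. ∎

### 4.2. Limits to Further Improvement

The constant $1/2$ in (7) cannot be raised, since $\operatorname{err}\le1/2$ always. Nor can the flow fail with probability one, if the initial distribution gives positive probability to every open set.

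To see this, take any finite linearly separable problem. Give one hidden unit a large multiple of a separating vector, and give the other units output weight zero. With suitable $a_0$ and $a_1$, this makes $E$ as small as we please. On the other hand, $E_p\ge c$ unless $o_p$ is strictly on the correct side of $(t^++t^-)/2$. So $\{E<c/N\}$ is a nonempty open set of separating weights, and the flow never leaves it. The certain failure found in [1] without hidden units is thus impossible with a hidden layer, and Theorem 2 comes arbitrarily close to it.

## V. Additional Examples

*Example 2: (Perturbed patterns)*

The proof used only the sizes of the blocks and the inclusions

$$K_i^+\subset[iD-3n^3,\,iD-n^3]\times[H-1,H+1],$$

$$K_i^-\subset[iD+n^3,\,iD+3n^3]\times[H-1,H+1].$$

Place the patterns anywhere in these rectangles, with the positive ones above the line $y=H$ and the negative ones below it. Theorems 1 and 2 then hold unchanged. They therefore hold for an open set of linearly separable problems.

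*Example 3: (Any number of inputs)*

Let $e,e'$ be orthonormal vectors in $\mathbb R^d$, $d\ge2$, and replace each pattern $(x,y)$ by $xe+ye'$. The components of a hidden unit's weight vector along $e$ and $e'$ evolve exactly as $u_j$ and $v_j$ did. The remaining components stay fixed and have no effect on the outputs. Projection onto this plane preserves both the existence of a density and the Gaussian hypothesis. So both theorems hold in every dimension $d\ge2$.

*Example 4: (Updating after each pattern)*

In a *sweep* with rate $\lambda$, each pattern is presented once, in any order. After pattern $p$ is presented, the weights change by $-(\lambda/N)\nabla E_p$. We claim that *both theorems hold for the weights at the ends of the sweeps, provided all rates are at most $e^{-\beta n^2}$.*

Suppose a sweep starts at $w$, with all units trapped and $r\le2n^{5/4}$. Within distance one of $w$ we have $|\nabla E_p|\le Cn^{10}$. All weights met during the sweep are therefore within $Cn^{10}\lambda$ of $w$. So during the sweep $a$, $z_j(p)$ and $F(p)$ vary by at most a power of $n$ times $e^{-\beta n^2}$.

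It follows that the total change is $-\lambda$ times a vector which satisfies the two gradient estimates in (18). If $w\in W_2$, the change in each hidden unit still has the form (21), with each $\varphi_p$ evaluated when $p$ is presented. By (20), $a_j$ keeps its sign and varies by less than a factor of two. The hypotheses of Lemma 3 thus still hold, and Section 3.4 applies with sweeps in place of steps.

## VI. Comments

The failure found here is not convergence to a local minimum. If $\sum\lambda_\tau=\infty$, the iteration reaches $W_2$, and from then on $S$ increases for every unit. If $S$ stayed bounded, so would $U$, $V$ and $B$, by (8), (12) and $|V|\le2nU$. Then $\Phi/\lambda_\tau$ would be bounded below, by (20) and (21), and (14) would force $S\to\infty$. So the weights of every hidden unit go to infinity.

This is why the result is compatible with those of Gori and Tesi [5] and Nguyen and Hein [11], who give conditions excluding suboptimal minima or critical points for linearly separable patterns. It shows that conclusions of that kind do not make success likely. The possibility of traps at infinity is known; see [7] and [9].

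For networks without hidden units, Wittner and Denker [14] and Sontag and Sussmann [12] showed that separation is restored by an error which does not penalize outputs beyond the teacher. The cross-entropy with teachers $0$ and $1$ also separates [13]. Theorem 2 shows that, for these same errors, adding a hidden layer can turn certain success into nearly certain failure.

Suboptimal local minima are known to exist in arbitrarily wide networks with smooth activations, for suitably chosen real targets [3]. Liang, Sun, Li and Srikant [8] give counterexamples for classification, including linearly separable data and sigmoid units. Like [1], these are existence results and do not show that training is likely to fail.

The closest results we know on the probability of failure concern piecewise linear units.

- Brutzkus, Globerson, Malach and Shalev-Shwartz [2] prove that a leaky ReLU layer, with fixed output weights and the hinge loss, always learns linearly separable data. They also show that a ReLU layer fails with high probability on an orthonormal basis whose dimension is exponential in the width. There the cause is a pattern on which the relevant units are initially inactive.
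- Holzmüller and Steinwart [6] prove likely failure for ReLU and leaky ReLU networks on nonlinear regression problems, starting from zero biases.

Our example is linearly separable, planar and of polynomial size. Its activation has a positive derivative everywhere, and its error is asymptotically the largest possible.

Three ingredients have earlier sources. Saturating a unit by long input vectors is the device of Example 1 of [1]. Our first stage, in which the output layer settles before the hidden units can cross any pattern, is of the same kind as the argument in [6]. The increasing quantity $S$ is a scalar product with a fixed vector, as in the perceptron convergence proof [10]. What we add is the arrangement (6). In it the trend across clusters gives every output weight the sign for which the guards hold its unit in place for all time.

Our examples use long input vectors and more patterns than hidden units. They therefore do not conflict with convergence theorems for very wide networks on a fixed normalized data set, such as [4]. We have not settled whether failure can be nearly certain with inputs of unit length, or with two or more hidden layers.

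## Appendix I

We collect the properties of the error functions used in Section III.

**Lemma 1:** *For each of the three errors, and all $q,q'\in[1/4,3/4]$:*

*(a) $\delta^+$ and $\delta^-$ are bounded and Lipschitz.*

*(b) $|s(q)|\le C$, and $s(q')-s(q)\ge c(q'-q)$ if $q'>q$.*

*(c) $\delta_q(s(q))=0$, and $\delta_q(s)(s-s(q))\ge ce^{-2|s|}(s-s(q))^2$ for all $s$.*

*(d) If $|s-s(q)|\le c$, then $\delta^+(s)\le-c$ and $\delta^-(s)\ge c$.*

*Proof:* For the squared error, $\delta^\pm=(f-t^\pm)f'$. For the cross-entropy, $\delta^\pm=f-t^\pm$. For the thresholded error, $\delta^+=-\max(t^+-f,0)f'$ and $\delta^-=\max(f-t^-,0)f'$. These formulas give (a).

The number $t(q)=qt^++(1-q)t^-$ ranges over a compact subinterval of $(t^-,t^+)$. Together with $0<f'\le1/4$, this gives (b) and (d).

For the squared error $\delta_q=(f-t(q))f'$, and for the cross-entropy $\delta_q=f-t(q)$. For the thresholded error,

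$$\frac{\delta_q}{f'}=\begin{cases}-q\,(t^+-f),& f<t^-,\\ f-t(q),& t^-\le f\le t^+,\\ (1-q)(f-t^-),& f>t^+.\end{cases}$$

In every case $\delta_q(s)$ has the sign of $s-s(q)$, and $|\delta_q(s)|\ge\frac14|f(s)-t(q)|\,f'(s)$. On the interval between $s$ and $s(q)$ we have $f'\ge ce^{-|s|}$. The mean value theorem now gives (c). ∎

## Appendix II
## Split Clusters in the First Stage

During the first stage the output weights may have either sign. We must exclude the possibility that a finely tuned threshold exploits the exponentially small variation of $F$ within the clusters.

**Lemma 4:** *For $w\in W_1$ and any threshold $\theta$, at most $3m^2$ clusters are split.*

*Proof:* All units are trapped, by Lemma 2(b). Let $U_j,V_j,X_j$ be the quantities of Section 3.2 for unit $j$. By (A1) and (A2),

$$\frac1{2n}\le U_j\le2n,\qquad |V_j|\le2n,\qquad |U_j-U_l|\ge\frac1{2n}\quad(j\ne l).$$

For $p$ in cluster $i$ of segment $J_k$, write

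$$F(p)-\theta=(a\cdot h_k-\theta)+\sum_{j=1}^ma_j\big(g(z_j(p))-h_{kj}\big). \tag{22}$$

Each of these $m+1$ terms either vanishes on the whole cluster or has a constant sign there. For the nonvanishing terms, define

$$\ell_0(i)=\log|a\cdot h_k-\theta|,\qquad \ell_j(i)=\log|a_j|-\beta U_j|iD-X_j| .$$

On the cluster, $|z_j(p)|$ differs from $U_j|iD-X_j|$ by at most $7n^4$. By (3) and (10), the logarithm of the absolute value of the $j$th term is therefore within $Cn^4$ of $\ell_j(i)$.

Call $i$ *exceptional* if two of the numbers $\ell_j(i)$, $0\le j\le m$, are defined and differ by at most $n^{9/2}$. Suppose $i$ is not exceptional. Then either all terms of (22) vanish, or one term exceeds every other in absolute value, throughout the cluster, by a factor of at least $\exp(n^{9/2}-Cn^4)>m$. In both cases the cluster is not split.

It remains to count the exceptional indices. For $1\le j<l\le m$, the function $\ell_j-\ell_l$ is affine on each of three intervals covering the line, with slopes $\pm\beta D(U_j\pm U_l)$. For $1\le j\le m$, the function $\ell_0-\ell_j$ is affine on each segment where it is defined, with slope $\pm\beta DU_j$.

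All these slopes have absolute value at least $\beta n^5/2>2n^{9/2}$. So each affine piece accounts for at most one exceptional integer. The total is at most

$$\tfrac32m(m-1)+m(m+1)\le3m^2 . \qquad ∎$$
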